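# Nearly Tight Bounds on Linear Programs for Optimal-Ratio Region Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The *optimal-ratio region detection (ORD)* problems ask for a region of a grid of $n=N^d$ voxels ($d\ge3$ fixed) that maximizes its net-cost divided by a concave function $g$ of its volume. The region is bounded by one smooth heightfield surface or by two coupled ones. Wu handled one surface with a single parametric flow, used one minimum cut per probe for two, and asked for an improvement. We prove unconditionally that linear programs whose constraints do not depend on the (arbitrary real) costs can save only a polylogarithmic factor over one network per probe.

Let all smoothness parameters equal $\Delta$, with $1\le\Delta\le N/100$, and let the separation parameters satisfy $\delta^l\le N/2$ and $\delta^l+3\Delta\le\delta^u<N$. Put $\nu=(\delta^u-\delta^l)N^{d-1}$. For every positive strictly concave $g$, the least number of inequalities for two surfaces lies between $\Omega(n\nu/\log^{14}n)$ and $O(n\nu)$. This is nearly quadratic when $\delta^u-\delta^l=\Omega(N)$, even for $d=3$ and $\Delta=1$. For one surface the number is $\Theta(n\log n)$.

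For $g(R)=\sqrt{|R|(n-|R|)}$, $\Delta=\delta^l=1$, $4\le\delta^u\le N-2$ and $N^{-2(d-1)}\le\varepsilon\le1$, the best $(1+\varepsilon)$-approximate program for two surfaces has size $n/\sqrt\varepsilon$, up to polylogarithmic factors. These bounds concern formulation size, not the running time of arbitrary algorithms.

**Keywords:** Optimal-ratio region detection; hand probing; extended formulations; nonnegative rank; lower bounds

## 1. Introduction

We study how compactly the ORD problems of Wu [16] can be written as linear programs. These problems model the segmentation of layered tissue in medical images. Wu's algorithm for a layer between two surfaces is a factor $n$ slower than the one for a single surface. We show that, for linear programs, essentially this whole factor is necessary.

Let $\Gamma=[1..N]^d$ and $n=N^d$. The $N_0=N^{d-1}$ points of $[1..N]^{d-1}$ are called *cells*. A *heightfield surface* $S$ gives each cell a height in $[1..N]$, with $|S(p)-S(p')|\le\Delta$ for adjacent cells. A *smooth lower-half region* consists of the voxels on or below one surface. A *coupled-surfaces-bounded region* is $R=\{(p,z):S_1(p)\le z\le S_2(p)\}$, where the *thickness* $S_2(p)-S_1(p)$ lies in $[\delta^l,\delta^u]$ at every cell.

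Each voxel has a real on-surface cost $b$ and a real in-region cost $c$. The *net-cost* $\beta(R)$ is the sum of $b$ over the bounding surfaces plus the sum of $c$ over $R$. The normalization $g(R)=g(|R|)$ is concave on $\{0,\dots,n\}$ and positive at all feasible volumes. Put
$$\alpha^*=\max\{0,\ \max_R\beta(R)/g(R)\}.$$

We use the standard model of linear programming formulations [5, 17]. An **$\varepsilon$-formulation** is a polyhedron $Q$ with a point $y_R\in Q$ for each feasible region, both independent of the costs. For every choice of costs there must be an affine objective that equals $\beta(R)/g(R)$ at each $y_R$ and is at most $(1+\varepsilon)\alpha^*$ on $Q$. The *size* is the number of inequalities describing $Q$. Variables and equations are free of charge. A $0$-formulation is *exact*.

Hand probing solves a closure problem of size $O(n)$ for each of $O(\nu)$ slopes, where $\nu=(\delta^u-\delta^l)N_0$. Correspondingly, there is an exact formulation of size $O(n\nu)$. Counting slopes does not show that this is optimal: one surface can also require $\Omega(n)$ slopes, yet they can share a single network.

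We show that for two surfaces almost no sharing is possible. Under the parameter conditions in the abstract, every strictly concave $g$ requires size $\Omega(n\nu/\log^{14}n)$ (Theorem 1), against $\Theta(n\log n)$ for one surface (Theorem 2). For the interclass variance normalization with $\Delta=\delta^l=1$, we also determine the trade-off between size and accuracy in the range stated in the abstract (Theorem 3).

The main idea is that raising $S_2$ increases the volume, while raising $S_1$ decreases it. Strict concavity can therefore synchronize two counters that move in opposite directions. Together they look up an entry in an arbitrary table of nearly $\nu$ short vectors. The surfaces carry this entry to nearly $n$ places, and each place needs its own inequalities for the table.

Hand probing was applied to interclass variance by Asano *et al.* [2], and to heightfield surfaces by Wu [16]. For polynomially bounded integer costs, a probe now takes almost linear time [6], so the number of probes is the remaining bottleneck. Unconditional evidence about it is of particular interest after the refutation of the Strong Exponential Time Hypothesis (see [1]). We know of no earlier superlinear lower bound on ORD formulations.

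Our upper bounds use Balas's disjunctive construction [3] and sorting networks [9, 11]. Conforti *et al.* [7] proved Balas's construction optimal in its number of additional variables, for specially built pairs of polytopes. Here we count inequalities, and the problem dictates the polytopes. A recent near-tight polynomial bound for a different problem, spanning trees, appears in [18]. Kwan *et al.* [12] constructed matrices of small rank and nearly full nonnegative rank. Our table is a matrix of this kind that also tolerates error. It is sampled from the unique disjointness matrix [8], and its analysis uses corruption [4, 14] and density-restoring partitions [10].

## 2. Our Bounds for Exact Formulations of the ORD Problems

Throughout, $N$ is sufficiently large and implied constants depend only on $d$. We write $[\mathcal E]$ for the indicator of a statement $\mathcal E$. The *nonnegative rank* $\operatorname{rk}_+Z$ is the least number of nonnegative rank-one matrices that sum to $Z$.

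### 2.1. The slack matrix model

#### 2.1.1. Formulations and faces

**Lemma 1.** *If affine functions $\ell_1,\dots,\ell_P$ satisfy $g/(1+\varepsilon)\le\min_j\ell_j\le g$ at all feasible volumes, there is an $\varepsilon$-formulation of size $O(nP)$.*

*Proof.* Encode $R$ by the vector $e(R)$ of indicators $[S_i(p)\ge z]$. Feasibility is expressed by $O(n)$ constraints of the forms $y\le y'$, $y=0$ and $y=1$. Replace $1$ by a variable $\lambda$ and add $0\le y\le\lambda$. Decomposition into level sets shows that the resulting cone is generated by the vectors $(e(R),1)$. Both $\beta(R)$ and $\ell_j(|R|)$ are linear in this vector.

Take $P$ copies $y^1,\dots,y^P$ of the cone, impose $\sum_j\ell_j(y^j)\le1$, and use the objective $\sum_j\beta(y^j)$. Let $y_R$ be $(e(R),1)/g(R)$ in a copy with $\ell_j(|R|)\le g(R)$, and zero elsewhere. Since $\beta(R)\le(1+\varepsilon)\alpha^*\ell_j(|R|)$ for all $j$ and $R$, the objective is at most $(1+\varepsilon)\alpha^*$. ∎

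A *linear test* is a system of linear inequalities and equations, in the costs and auxiliary variables, that is solvable exactly when $\alpha^*\le1$.

**Lemma 2** (after [4, 17]). *Let $\beta_1,\beta_2,\dots$ be net-costs with $\beta_i\le g$ on all feasible regions. If there is an $\varepsilon$-formulation of size $r$, the matrix with entries $(1+\varepsilon)g(R)-\beta_i(R)$ has nonnegative rank at most $r+1$. The same holds with $\varepsilon=0$ if there is a linear test with $r$ inequalities.*

*Proof.* By Farkas' lemma, $1+\varepsilon$ minus the $i$-th objective is, on $Q$, a nonnegative combination of $1$ and the $r$ slacks. Evaluate at $y_R$ and multiply by $g(R)$. For a test, apply Farkas' lemma to each valid inequality $\beta(R)\le g(R)$, and evaluate at a solution for $\beta_i$. ∎

A *site* is a pair $(p,i)$ with $i\in\{1,2\}$, and its height is $S_i(p)$. A function of $R$ is *separable* if it is a sum of functions each depending on the height of one site.

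**Observation 1.** *Every separable function is a net-cost.*

Indeed, let $C(z)$ be the prefix sums of $c$ in a column. Height $z$ contributes $b(z)-C(z-1)$ on $S_1$ and $b(z)+C(z)$ on $S_2$. To make these equal to given values $\phi_1(z)$ and $\phi_2(z)$, solve $C(z)+C(z-1)=\phi_2(z)-\phi_1(z)$ from $C(0)=0$, and then solve for $b$.

A *slack function* has the form $\lambda g-\phi$, with $\lambda\ge0$ and $\phi$ separable. A *face* is the zero set of a slack function that is nonnegative on all feasible regions. The face is *plain* if we can take $\lambda=0$. There are finitely many regions, so adding a large multiple of the defining function gives the following.

**Observation 2.** *A slack function that is nonnegative on a face $\mathcal F$ agrees on $\mathcal F$ with a slack function that is positive elsewhere. Hence its zeros in $\mathcal F$ form a face. If $\mathcal F$ is plain, the coefficient of $g$ can be kept unchanged.*

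We may thus forbid any heights at any site, or impose equality in any valid inequality between separable functions. Both operations take plain faces to plain faces.

#### 2.1.2. Construction of a hard table

Let $k=10\lceil\log_2n\rceil$ and $q=40k^2$. A *transversal* is a subset of $[1..k]\times[1..q]$ with one element in each of the $k$ groups $\{i\}\times[1..q]$. Below, $\tau$ is a uniformly random transversal. For subsets $A_1,\dots,A_n$ of the same ground set, put
$$I(j,\tau)=|A_j\cap\tau|,\qquad M(j,\tau)=(I-1)^2,\qquad \omega_j(\tau)=[I=0]-32\,[I=1].$$

**Lemma 3.** *The sets can be chosen so that:*

*(i) for each $j$, $\Pr[I=0]\ge1/8$ and $\mathbb E\,\omega_j\le-1$;*

*(ii) every function $v(\tau)\in[0,1]$ satisfies $\sum_j(\mathbb E[v\omega_j])^+\le k^2\,\mathbb Ev+n^{-4}$.*

*Proof.* Put each element into each set independently with probability $1/k$. By Chernoff's bound, with high probability every $A_j$ has density between $1/(2k)$ and $2/k$ in every group. Then $\Pr[I=0]\ge(1-2/k)^k\ge1/8$ and $\Pr[I=1]\ge1/16$, which gives (i).

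A *petal* is a subset of a transversal with at least $k/2$ elements. With high probability the following also holds.

(∗) For any $k^2$ indices $j$ and any $10k$ pairwise disjoint petals $P$, more than $1/12$ of the pairs $(j,P)$ satisfy $|A_j\cap P|=1$.

For a fixed choice, these $10k^3$ events are independent, and each has probability at least $1/(2e)>1/6$. Failure therefore has probability at most $\exp(-10k^3/48)$. The number of choices is at most $n^{k^2}(q+1)^{10k^2}\le\exp(k^3/10+o(k^3))$. Fix sets satisfying (i) and (∗).

By convexity it suffices to prove (ii) when $v$ is the indicator of a family $\mathcal C$. Suppose that $\mathcal C$ has density greater than $2^{-k/2}$. Choose a maximal set $K$ such that $\mathcal S=\{\tau\in\mathcal C:K\subseteq\tau\}$ has size at least $(2/q)^{|K|}|\mathcal C|$. Since $|\mathcal S|\le q^{k-|K|}$, we have $|K|<k/2$. By maximality, each element outside $K$ lies in less than a $2/q$ fraction of $\mathcal S$.

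We claim that $\omega_j$ has positive mean on $\mathcal S$ for fewer than $k^2$ indices. Any such index has $A_j\cap K=\emptyset$ and $\Pr_{\mathcal S}[I=1]<1/24$. Suppose there are $k^2$ of them. Draw $10k$ members of $\mathcal S$ in turn, each uniformly among those whose petal $\tau\setminus K$ avoids the earlier petals. At most a fraction $10k^2\cdot2/q=1/2$ of $\mathcal S$ is ever excluded. The expected fraction of pairs counted in (∗) is then less than $2/24$, a contradiction.

Hence $\mathcal S$ contributes at most $k^2$ times its density to the left side of (ii). Remove $\mathcal S$ and repeat. The final remainder has density at most $2^{-k/2}\le n^{-5}$ and contributes at most $n^{-4}$. ∎

**Lemma 4.** *Any $J$ rows of $M$ have nonnegative rank $\Omega(J/k^2)$. Moreover, for some $D=O(k^6)$, there are vectors $a_j\in\{0,1\}^D$ with exactly $D/2$ ones and vectors $f_\tau\in[-1,1]^D$ such that $\langle f_\tau,a_j\rangle=M(j,\tau)/2$.*

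*Proof.* Give each entry the probability of its column as its mass. The entries with $I=0$ are positive and have total mass at least $J/8$. The support of a rank-one term is a rectangle containing no entry with $I=1$. By Lemma 3(ii), it covers at most $k^2+1$ of this mass.

For the second claim, let $a_j$ list $[U\subseteq A_j]$ and its complement for all sets $U$ of at most two elements. Then use $(I-1)^2=1-I+2\binom I2$. ∎

### 2.2. Formulating the coupled-surfaces-bounded region problem

Assume
$$1\le\Delta\le N/100,\qquad 0\le\delta^l\le N/2,\qquad \delta^l+3\Delta\le\delta^u<N.\tag{1}$$
Put $L=8\lfloor N/64\rfloor$, $\sigma=\lfloor N/(100\Delta)\rfloor$ and $o_s=1+4\Delta s$. A *layer* consists of the cells with a given first coordinate. A *block* is a union of consecutive layers. A *line* is a row of cells parallel to the first axis.

#### 2.2.1. The board structure

Color the cells of a block even and odd, as on a checkerboard. Allow only heights of the form
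$$S_1(p)=o_s+\Delta[p\text{ odd}]+y(p,1),\qquad S_2(p)=o_s+\delta^l+\Delta+\Delta[p\text{ even}]+y(p,2),\tag{2}$$
where $0\le s<\sigma$ and $0\le y\le\Delta$. At first $s$ may depend on the site. On one surface, heights with different $s$ differ by at least $2\Delta$, so each $S_i$ has a single value $s_i$. Separation at an odd cell gives $s_2\ge s_1$. We impose equality and call the common value the *level*.

Call $(p,1)$ *high* if $p$ is odd, and $(p,2)$ *high* if $p$ is even. All other sites are *low*. Join adjacent sites of the same surface by an edge, and also join the two sites of each odd cell. The thickness is $\delta^l+y(p,2)-y(p,1)$ at an odd cell, and lies in $[\delta^l+\Delta,\delta^l+3\Delta]$ at an even cell. The constraints inside the block therefore say exactly that
$$y(\text{high end})\le y(\text{low end})\quad\text{on every edge.}\tag{3}$$

A site is made *unused* by fixing $y=0$ if it is high and $y=\Delta$ if it is low. Its edges then impose nothing. A cell with two unused sites is *blank*. It has $S_1=o_s+\Delta$ and $S_2=o_s+\delta^l+2\Delta$.

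**Lemma 5.** *For some $m=\Omega(N_0/D)$ with $m\le LN^{d-2}/64$, passing to a plain face turns a block of $L$ layers into a* board. *Its states are exactly the choices of a level $s$ and of integer* controls $x_i$, registers $h_r$ *and* gates $u_{ri}$ *with*
$$x_i\in\{0,1\},\qquad 0\le h_r\le\Delta,\qquad 0\le u_{ri}\le x_ih_r\qquad(1\le i\le D,\ 1\le r\le3m).$$
*There are $m$* plus, *$m$* minus *and $m$* neutral *registers, and the following hold.*

*(i) Any function of $s$ and one variable is separable.*

*(ii) The volume over the block is a constant plus $v=\sum_{\rm plus}h_r+\sum_{\rm minus}(\Delta-h_r)$.*

*(iii) Each control $x_i$ has a line whose first and last cells have $S_1=o_s+\Delta x_i$ and $S_1=o_s+\Delta+\Delta x_i$, respectively. In the first and last layers, the thickness is at most $\delta^l+2\Delta$.*

*The board can be extended by blank layers at its own level.*

*Proof.* The grid $[1..N]^{d-2}$ has an induced path with $\Omega(N^{d-2})$ vertices. To add a dimension, traverse the previous path back and forth in every second slice, joining the copies at their ends. The block thus contains an induced 2-D grid, with coordinate $X$ along this path and $Y$ along the first axis. Take its origin to be even, and cut it into $8\times8$ tiles. Writing sites as $(X,Y;i)$ in tile coordinates, define three pieces:
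$$\begin{aligned}
\mathsf V&=\{(0,Y;1):0\le Y\le7\}\cup\{(X,Y;2):0\le X\le3,\ Y=5,6\},\\
\mathsf H&=\{(X,0;2):0\le X\le7\}\cup\{(X,Y;1):X=5,6,\ 0\le Y\le3\},\\
\mathsf U&=\{(1,1;2),(1,2;2),(1,2;1),(2,2;1)\}.
\end{aligned}$$
They are connected through the odd cells $(0,5)$, $(5,0)$ and $(1,2)$, respectively. Each has equally many sites on the two surfaces. The pieces $\mathsf V$ and $\mathsf H$ cross at the even cell $(0,0)$, where there is no edge.

Within a tile, only two edges join different pieces: $(1,1;2)$–$(1,0;2)$ and $(1,2;1)$–$(0,2;1)$. Both have their high end in $\mathsf U$. Between tiles, the only edges among pieces join consecutive $\mathsf V$'s in a tile column and consecutive $\mathsf H$'s in a tile row.

Group the tile columns into strips, each consisting of columns labelled $1,\dots,D$ and one spacer. Number the tile rows from $0$, and place pieces as follows.

- Every tile in a column labelled $i$ receives $\mathsf V$. In row $i$, for $1\le i\le D$, every tile receives $\mathsf H$, and those labelled $i$ also receive $\mathsf U$. These pieces form one connected set, which carries $\Delta x_i$.
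- In each row beyond $D$, every labelled tile receives $\mathsf H$ and $\mathsf U$. The $\mathsf H$'s of one strip in this row carry a register $h_r$. Its $\mathsf U$ in column $i$ carries $u_{ri}$.

There are $\Omega(N_0/D)$ registers. Discard at most two, with their gates, to leave $3m$. In the first tile of each plus register, delete $(6,3;1)$. In the first tile of each minus register, add $(6,4;1)$. Make all other sites unused.

Impose equality in (3) within the set carrying each variable, and allow only $y\in\{0,\Delta\}$ for controls. What remains of (3) is $u_{ri}\le h_r$ and $u_{ri}\le\Delta x_i$.

The height of a site determines both $s$ and $y$, which gives (i). The volume is a constant plus $\sum_p(y(p,2)-y(p,1))$, which gives (ii). For (iii), use the lines $X=0$ in the tiles of the first strip, and note that surface 2 is unused in both end layers. ∎

#### 2.2.2. Selecting and reading a table entry

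For $1\le z\le\Delta$, say that the *unit* $(r,z)$ is *on* if $h_r\ge z$ for a plus register, or if $h_r\le\Delta-z$ for a minus register. Then $v$ counts the units that are on. Order the units of each sign lexicographically, so that any prefix can be exactly the set that is on.

Choose integers $T\ge0$ and $B\ge1$ with $TB\le m\Delta$. Force all but the first $TB$ units of each sign to be off. For $1\le e\le T$, group $e$ consists of the $e$-th run of $B$ units of each sign.

Take $T+1$ vectors from Lemma 4 and rename them $a_0,\dots,a_T$. A state is *$j$-canonical* if exactly groups $1,\dots,j$ are on, $x=a_j$, and $u_{ri}=x_ih_r$ for all $r,i$. The neutral registers may take any values.

**Lemma 6.** *Let $G$ on $\{0,\dots,2TB\}$ have second differences at most $-\mu<0$, and put $\eta=\mu B^2/(2D)$. There is a sum $C$ of functions of single variables such that every state satisfies*
$$G(v)-C\ge\eta\,\|x-a_j\|_1\quad\text{for some }j,$$
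*and $G(v)=C$ in every canonical state.*

*Proof.* Let $z_e^+$ and $z_e^-$ count the plus and minus units of group $e$ that are on, and let $z_e=z_e^++z_e^-$. Define
$$C_1=G(0)+\sum_e\theta_ez_e,\qquad \theta_e=\frac{G(2Be)-G(2B(e-1))}{2B}.$$
Let $j$ be an integer nearest to $v/(2B)$, and put $\rho=\sum_{e\le j}(2B-z_e)+\sum_{e>j}z_e$. We claim that
$$G(v)-C_1\ge\mu B\rho/2.\tag{4}$$

The left side is linear in $G$. It is nonnegative for concave $G$: the slopes $\theta_e$ do not increase, so $C_1$ is at most the piecewise linear interpolant of $G$ at $v$. It therefore suffices to prove (4) for $\mu=1$ and $G(w)=-(w-2Bj)^2/2$.

In that case $\theta_e\ge B$ for $e\le j$ and $\theta_e\le-B$ for $e>j$, so $C_1\le-B\rho$. Also $|v-2Bj|\le\min(B,\rho)$, so $G(v)\ge-B\rho/2$. This proves (4).

Next put
$$\hat a_i=a_{0,i}+\frac1B\sum_e\Big((a_{e,i}-a_{e-1,i})^+z_e^+-(a_{e-1,i}-a_{e,i})^+z_e^-\Big).$$
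By telescoping, $|\hat a_i-a_{j,i}|\le\rho/B$. The counts $z_e^+$ increase with the registers and the counts $z_e^-$ decrease. Hence $\hat a_i=\gamma_i+\sum_rP_{ri}(h_r)$, with constants $\gamma_i$ and nondecreasing functions $P_{ri}$ vanishing at $0$. Define
$$C_2=\sum_i\Big(2\gamma_ix_i+2\sum_rP_{ri}(u_{ri})-x_i-\hat a_i\Big).$$
Since $P_{ri}(u_{ri})\le x_iP_{ri}(h_r)$,
$$C_2\le\sum_i\big((2x_i-1)\hat a_i-x_i\big)\le-\|x-a_j\|_1+D\rho/B.$$
In canonical states, $C_1=G(v)$ and $C_2=0$. By (4), $C=C_1+\eta C_2$ has the required properties. ∎

For a neutral register $r$, a value $1\le z\le\Delta$ and a transversal $\tau$, define
$$F_{r,z,\tau}=\frac D2h_r-\sum_iu_{ri}+\sum_if_{\tau,i}\,[u_{ri}=z].$$

**Lemma 7.** *For every state and every vector $a_j$ of Lemma 4,*
$$F_{r,z,\tau}\ge\tfrac12[h_r=z]\,M(j,\tau)-(\Delta+1)\|x-a_j\|_1.$$
*Equality holds if $x=a_j$ and $u_{ri}=x_ih_r$ for all $i$.*

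*Proof.* Put $e_1=\|x-a_j\|_1$ and $e_2=\sum_i(x_ih_r-u_{ri})$. The first two terms of $F$ sum to at least $e_2-\Delta e_1$. At most $e_1+e_2$ indices have $u_{ri}\ne a_{j,i}h_r$. The last term is therefore at least $[h_r=z]\langle f_\tau,a_j\rangle-e_1-e_2$. Both estimates are equalities when $e_1=e_2=0$. ∎

#### 2.2.3. The lower bound

One level of a board holds only $m\Delta+1$ table entries. We now spread a longer table over the levels of one board and transmit its entries to a second board, whose level remains free. Set
$$B=1,\qquad T=m\Delta,\qquad K=\min\Big\{\sigma-1,\ \Big\lfloor\frac{\delta^u-\delta^l-\Delta}{4\Delta}\Big\rfloor\Big\}.$$
By (1), $K+1\ge(\delta^u-\delta^l)/(200\Delta)$. Divide the domain into seven consecutive blocks.

| Block | Layers | Restriction |
|---|---|---|
| Left ballast | $L$ | See below |
| Table board | $L$ | Level $\ell\le K$, controls $x$ |
| Gap | $4\sigma$ | Thickness $\delta^l$ |
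| Work board | $L$ | Any level $s$, controls $x'$, all units off |
| Gap | $4\sigma$ | Thickness $\delta^l$ |
| Mirror | The rest | Blank at level $K-\ell'$, where $0\le\ell'\le K$ |
| Right ballast | $L$ | See below |

Number the layers of each ballast outward by $t=0,\dots,L-1$. Layer $0$ is blank, at the level of the neighboring block. On the left, $S_2$ stays constant and $S_1$ lies $\Delta\min(t,4\ell)$ below its value in layer $0$. On the right, $S_1$ stays constant and $S_2$ lies $\Delta\min(t,4\ell')$ above its value in layer $0$.

These restrictions define a plain face $\mathcal F_0$. A surface is kept constant by fixing its heights modulo $4\Delta$. On the left, forbid $S_1<o_0+\Delta$, and then impose equality in the valid inequality $S_1\ge\max(o_0+\Delta,\ o_\ell+\Delta-\Delta t)$. The right side is symmetric, with ceiling $o_K+\delta^l+2\Delta$. The ballasts have thickness at most $\delta^l+\Delta+4\Delta K\le\delta^u$.

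Every choice of the board states and of $\ell'$ extends across the gaps. Let $E=4\sigma+1$. Consider a line whose cells just outside a gap have $S_1=1+\Delta\xi$ and $S_1=1+\Delta\zeta$. At its $t$-th cell in the gap, smoothness gives
$$(S_1-1)/\Delta\le\min(\xi+t,\ \zeta+E-t).\tag{5}$$
Call the gap *full* if equality holds on every line. A full gap is smooth, being a minimum of two smooth functions. Since $|\xi-\zeta|\le E-2$, the surface $S_1$ rises by exactly $\Delta$ on entering it from either side. By Lemma 5(iii), $S_2$ then changes by at most $\Delta$. All heights are at most $1+6\Delta\sigma+\delta^l\le N$.

Assign disjoint sets of $T+1$ rows of $M$ to the levels $0,\dots,K$ of the table board. This uses $J=(K+1)(T+1)$ rows, with $J\le n$ and $J=\Omega(\nu/D)$.

**Lemma 8.** *There is a face $\mathcal F_2\subseteq\mathcal F_0$, defined with a positive coefficient of $g$, on which $x'$ is always one of the $J$ table vectors. It contains every region of $\mathcal F_0$ with a canonical table board, $\ell'=\ell$, $x'=x$ and full gaps.*

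*Proof.* We first synchronize the mirror. On $\mathcal F_0$ the volume is $V_0+H(\ell)+H(\ell')+v$, where $V_0$ is constant, $0\le v\le2T$, and
$$H(\ell)=\Delta N^{d-2}\sum_{t<L}\min(t,4\ell).$$
Since $4K\le L/2$, the increments $w_i=H(i+1)-H(i)$ satisfy $w_i\ge2\Delta LN^{d-2}>2T+1$. Put $V_i'=V_0+2H(i)+2T+1$, and define $\psi$ by $\psi(0)=0$ and
$$\psi(i+1)-\psi(i)=g(V_i'+w_i)-g(V_i').$$

Fix $\ell$ and $v$. When $\ell'$ goes from $i$ to $i+1$, the volume grows by $w_i$. It starts below $V_i'$ if $i\ge\ell$, and above $V_i'$ if $i<\ell$. By strict concavity, $g(R)-\psi(\ell')$ is therefore minimized exactly at $\ell'=\ell$.

Let $C_\ell$ be given by Lemma 6 for $G(v)=g(V_0+2H(\ell)+v)$ and the rows assigned to level $\ell$. By Lemma 5(i),
$$g(R)-\psi(\ell')+\psi(\ell)-C_\ell$$
is a slack function, and it is nonnegative on $\mathcal F_0$. On its zero face $\mathcal F_1$, we have $\ell'=\ell$ and $x$ is a table vector. All regions of $\mathcal F_0$ with $\ell'=\ell$ and a canonical table board belong to $\mathcal F_1$.

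We next transmit $x$. Four times the sum of the right side of (5) over $1\le t<E$ equals
$$2(E-1)(\xi+\zeta+E)-(E-1)^2-(\xi-\zeta)^2+[\xi-\zeta\text{ odd}].\tag{6}$$
To check this, write each minimum as half the sum minus half the absolute difference, and pair $t$ with $E-t$. Up to separable terms, (6) is $2\xi\zeta+[\xi-\zeta\text{ odd}]$.

On the line of control $i$, the two gaps have
$$(\xi,\zeta)=(4\ell+1+x_i,\ 4s+x_i')\quad\text{and}\quad(\xi,\zeta)=(4s+1+x_i',\ 4(K-\ell)+1).$$
The parity terms are $[x_i=x_i']$ and $x_i'$. When the two expressions are added, the products of $\ell$ with $s$ and $x_i'$ cancel. What remains is $8sx_i+4x_ix_i'$, up to separable terms. Since $\sum_ix_i=D/2$, the terms $8sx_i$ sum to the separable function $4Ds$.

The left side of (5) is separable, as are $x_i$ and $x_i'$. We thus obtain a separable $\phi$ such that, on $\mathcal F_1$,
$$\phi\le\sum_i(4x_ix_i'-2x_i-2x_i')=-2\|x-x'\|_1,$$
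with equality when the gaps are full. Let $\mathcal F_2$ be the zero face of $-\phi$ in $\mathcal F_1$. ∎

**Theorem 1.** *Assume (1), and let $g$ be strictly concave and positive at feasible volumes. The least size of an exact formulation for coupled-surfaces-bounded regions is $O(n\nu)$ and $\Omega(n\nu/\log^{14}n)$, where $\nu=(\delta^u-\delta^l)N^{d-1}$. The lower bound also holds for linear tests.*

*Proof.* There are at most $\nu+1$ feasible volumes. For the upper bound, apply Lemma 1 with a supporting line of $g$ at each of them.

For the lower bound, consider on the work board the separable functions
$$[\text{level}=s]\,F_{r,z,\tau}.$$
By Lemmas 7 and 8, they are nonnegative on $\mathcal F_2$. By Observations 1 and 2, each agrees there with a positive multiple of $g-\beta$, for a net-cost $\beta$ that is at most $g$ everywhere. These are our columns.

For each $(s,r,z)$ and each of the $J$ rows $j$, Lemma 8 provides a region of $\mathcal F_2$ whose work board has level $s$, controls $a_j$ and $h_r=z$. We set its other neutral registers to zero and all its gates to their maximum. These are our rows.

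By Lemma 7, the resulting matrix is block diagonal. It has $\sigma m\Delta=\Omega(n/D)$ blocks, each equal to the $J$ chosen rows of $M/2$. A nonnegative rank-one term meets only one block. By Lemma 4, the nonnegative rank is
$$\Omega\Big(\frac nD\cdot\frac J{k^2}\Big)=\Omega\Big(\frac{n\nu}{k^{14}}\Big).$$
Lemma 2 completes the proof. ∎

**Corollary 1.** *For $g(R)=\sqrt{|R|(n-|R|)}$, $\Delta=\delta^l=1$ and $N/2\le\delta^u\le N-2$, the least size of an exact formulation is between $\Omega(n^2/\log^{14}n)$ and $O(n^2)$.*

By duality, an upper bound on the cost of all closed sets in a graph is expressible by a linear system of size proportional to the graph. The statement about tests therefore gives the following.

**Corollary 2.** *Under the hypotheses of Theorem 1, fix any list of directed graphs, with vertex weights and thresholds affine in the voxel costs. Suppose that $\alpha^*\le1$ holds exactly when no graph has a closed set exceeding its threshold. Then the graphs have $\Omega(n\nu/\log^{14}n)$ vertices and edges in total.*

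Strict concavity cannot be dropped. For $g(R)=|R|$, Lemma 1 gives size $O(n)$.

### 2.3. Formulating the smooth lower-half region problem

We use the following known fact: the convex hull of all coordinate permutations of a vector in $\mathbb R^n$ is a projection of a polyhedron with $O(n\log n)$ inequalities [9, 11].

**Theorem 2.** *Let $\Delta\ge1$, and let $g$ be concave and positive at feasible volumes. Smooth lower-half regions have an exact formulation of size $O(n\log n)$. If $g$ is strictly concave, every exact formulation has size $\Omega(n\log n)$.*

*Proof.* Take one copy of the cone in Lemma 1. Its coordinates correspond to voxels, and the bottom $N_0$ coordinates equal $\lambda$. The level sets $R_t$, for $0<t\le\lambda$, are feasible regions. Put $\gamma_i=g(i)-g(i-1)$, and sort the other coordinates as $y_{[N_0+1]}\ge\dots\ge y_{[n]}$. As in the Lovász extension [13],
$$\int_0^\lambda g(R_t)\,dt=\lambda g(N_0)+\sum_{i>N_0}\gamma_iy_{[i]}.$$
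The $\gamma_i$ do not increase, so the sum is the largest inner product of these coordinates with a permutation of $\gamma$. By the quoted fact and duality, $O(n\log n)$ inequalities express that the integral is at most $1$. The linear objective $\int_0^\lambda\beta(R_t)\,dt$ is then at most $\alpha^*$. It equals $\beta(R)/g(R)$ at the feasible point $(e(R),1)/g(R)$.

For the lower bound we count faces, following [9]. Order the voxels by height, breaking ties arbitrarily above the bottom. Every prefix containing the bottom is feasible. Set $b=0$. Give each bottom voxel the in-region cost $g(N_0)/N_0$, and give the $i$-th voxel the cost $\gamma_i$ for $i>N_0$.

Then $\beta(R)\le g(R)$, with equality exactly for the prefixes. Different orders thus have different optimal faces in $Q$. A polyhedron with $r$ inequalities has at most $2^r$ nonempty faces, so $r\ge(N-1)\log_2(N_0!)=\Omega(n\log n)$. ∎

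## 3. Bounds for Approximate Formulations Using $g(R)=\sqrt{|R|(n-|R|)}$

When $\varepsilon>0$, the matrix in Lemma 2 has no zeros, so the block diagonal argument fails. We replace it with a weighting argument of the kind used in [15].

Fix $J$ rows of $M$ and numbers $0\le e_j\le1/1250$. Define a matrix $Z$ with rows $(s,j,h)$, where $0\le s<\sigma$ and $h\in\{0,1\}^m$. A column $\pi$ specifies, for each level $s$, an index $r_s\in[1..m]$ and a transversal $\tau_s$. The entries are
$$Z\big((s,j,h),\pi\big)=e_j+h_{r_s}M(j,\tau_s).$$

**Lemma 9.** $\operatorname{rk}_+Z=\Omega(\sigma Jm/k^5)$.

*Proof.* Give an entry weight $W=\omega_j(\tau_s)$ if $h_{r_s}=1$, and $W=-3$ otherwise. For a matrix $Z'$, put
$$\langle W,Z'\rangle=\sum_{s,j}\mathbb E_{h,\pi}[WZ'],$$
with $h$ and $\pi$ uniform. Entries of negative weight have $Z=e_j$. By Lemma 3(i),
$$\langle W,Z\rangle\ge\sigma J\Big(\frac1{16}-\frac{32}{1250}\Big)\ge\frac{\sigma J}{32}.$$

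All entries of $Z$ are at most $k^2$. Each term of a nonnegative factorization is therefore $k^2$ times the product of a row function and a column function $v(\pi)$, both with values in $[0,1]$. It contributes at most $k^2\sum_s\Phi_s$, where
$$\Phi_s=\sum_j\mathbb E_h\big(\mathbb E_\pi[vW]\big)^+.$$
It suffices to show that $\sum_s\Phi_s=O(k^3/m)$.

*Each level contributes little.* Let $v_s(r,\tau)$ be the mean of $v$ conditioned on $(r_s,\tau_s)=(r,\tau)$. Put $\lambda_r=\mathbb E_\tau v_s(r,\tau)$, $\Lambda=\sum_r\lambda_r$ and $Y=\sum_rh_r\lambda_r$. We may assume $\Lambda>0$. Then
$$m\,\mathbb E_\pi[vW]=\sum_rh_r\,\mathbb E_\tau[v_s(r,\tau)\omega_j(\tau)]-3(\Lambda-Y)\le4Y-3\Lambda.$$
This can be positive only if $Y>3\Lambda/4$, an event that does not depend on $j$. The variable $Y$ has mean $\Lambda/2$ and variance at most $\Lambda/4$. By Chebyshev's inequality, the event has probability at most $\min(1,4/\Lambda)$. For every $h$, Lemma 3(ii) bounds the sum over $j$ of the positive parts of $m\,\mathbb E_\pi[vW]$ by $k^2\Lambda+1$. Hence
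$$\Phi_s\le(4k^2+1)/m.$$

*Few levels contribute.* Let $\bar v=\mathbb Ev$. If $\bar v<n^{-3}$, then $\sum_s\Phi_s\le\sigma J\bar v\le1/m$, and we are done.

Otherwise, the distribution with density $v/\bar v$ has relative entropy at most $3\ln n$ with respect to the uniform product distribution. The relative entropies of its marginals $v_s/\bar v$ sum to at most this amount. By Pinsker's inequality, $\mathbb E|v_s/\bar v-1|\le1/32$ for all but $O(\log n)$ levels.

For every $j$ and $h$, we have $\mathbb E_\pi W\le-1$ and $|W|\le32$. At each non-exceptional level it follows that $\mathbb E_\pi[vW]\le0$, so $\Phi_s=0$. Together with the first bound, this gives $\sum_s\Phi_s=O(k^3/m)$. ∎

**Theorem 3.** *Let $g(R)=\sqrt{|R|(n-|R|)}$, $\Delta=\delta^l=1$, $4\le\delta^u\le N-2$ and $N^{-2(d-1)}\le\varepsilon\le1$. The least size of an $\varepsilon$-formulation for coupled-surfaces-bounded regions is*
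$$O\Big(\frac{n\log n}{\sqrt\varepsilon}\Big)\qquad\text{and}\qquad\Omega\Big(\frac n{\sqrt\varepsilon\,\log^{20}n}\Big).$$

*Proof.* For $1\le V\le n-1$,
$$\tfrac12\big(e^\theta V+e^{-\theta}(n-V)\big)=g(V)\cosh(\theta-\theta_V),\qquad\text{where }|\theta_V|\le\tfrac12\ln n.$$
Take $O(\varepsilon^{-1/2}\log n)$ values of $\theta$ spaced $\sqrt\varepsilon$ apart, and divide the corresponding affine functions by $1+\varepsilon$. Since $\cosh\sqrt\varepsilon\le1+\varepsilon$, Lemma 1 gives the upper bound.

For the lower bound, use a single board, extended by blank layers to the whole domain. This is a plain face. Its volumes are $V_0+v\le5N_0$, with $V_0$ independent of the level. On this range $g\le\hat g:=\sqrt{5N_0n}$, and
$$-g''=\frac{n^2}{4g^3}\ge\mu:=\frac{\hat g}{100N_0^2}.$$
Set $B=\lceil1000N_0\sqrt{\varepsilon D}\rceil$, $T=\lfloor m/B\rfloor$ and $J=T+1$. As $\varepsilon\ge N_0^{-2}$, we have $J\ge m/B=\Omega(\varepsilon^{-1/2}D^{-3/2})$.

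Apply Lemma 6 with $G(v)=g(V_0+v)$. For a column $\pi$, consider the slack function that equals
$$g-C+\frac\eta2F_{r_s,1,\tau_s}$$
at level $s$. Lemmas 6 and 7 show that it is nonnegative on the face. Because the face is plain, it agrees there with $g-\beta_\pi$ for a net-cost $\beta_\pi$ that is at most $g$ everywhere.

At the $j$-canonical state with level $s$ and neutral registers $h$,
$$(1+\varepsilon)g-\beta_\pi=\frac\eta4\big(e_j+h_{r_s}M(j,\tau_s)\big),$$
where
$$e_j=\frac{4\varepsilon\,g(V_0+2Bj)}\eta\le\frac{800\,\varepsilon DN_0^2}{B^2}\le\frac1{1250}.$$
By Lemmas 2 and 9, the size is
$$\Omega(\sigma Jm/k^5)=\Omega\big(n\,\varepsilon^{-1/2}D^{-5/2}k^{-5}\big).$$
Substituting $D=O(k^6)$ completes the proof. ∎

A more accurate formulation is also a less accurate one, and Theorem 1 gives an exact formulation of size $O(n\nu)$. This settles all accuracies for layers of bounded thickness.

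**Corollary 3.** *For the same $g$, with $\Delta=\delta^l=1$ and constant $\delta^u\ge4$, the least size of an $\varepsilon$-formulation is $n\cdot\min\{N^{d-1},\varepsilon^{-1/2}\}$, up to polylogarithmic factors, for every $0<\varepsilon\le1$.*

## 4. Conclusion

For strictly concave normalizations and parameters satisfying (1), one network per feasible volume is a nearly optimal linear program for two coupled surfaces. One surface needs only a single network and a sorting network. For interclass variance in the range of Theorem 3, about $\varepsilon^{-1/2}$ networks are both necessary and sufficient for relative error $\varepsilon$.

These results exclude substantially smaller fixed formulations and fixed lists of closure problems. They do not exclude a faster algorithm that chooses its networks after examining the costs, so Wu's question about running time is not settled here. It also remains to close the logarithmic gaps and to determine the size needed for $0<\varepsilon<N^{-2(d-1)}$ when the thickness is unbounded.

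## References

1. D. Aggarwal. Unpredictability in fine-grained complexity: the linear and quasilinear witness hypotheses. arXiv:2612.19657, 2026.
2. T. Asano, D. Z. Chen, N. Katoh, T. Tokuyama. Efficient algorithms for optimization-based image segmentation. *Int. J. Comput. Geom. Appl.* 11:145–166, 2001.
3. E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89:3–44, 1998.
4. G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). arXiv:1204.0957.
5. G. Braun, S. Pokutta, D. Zink. Inapproximability of combinatorial problems via small LPs and SDPs. *Proc. STOC*, 2015.
6. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS*, 2022.
7. M. Conforti, M. Di Summa, Y. Faenza. Balas formulation for the union of polytopes is optimal. arXiv:1711.00891.
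8. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, article 17, 2015.
9. M. X. Goemans. Smallest compact formulation for the permutahedron. *Math. Program.* 153:5–11, 2015.
10. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *Proc. FOCS*, 2017.
11. V. Kaibel, K. Pashkovich. Constructing extended formulations from reflection relations. *Proc. IPCO*, 2011.
12. M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836.
13. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.
14. A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106:385–390, 1992.
15. T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM* 64, article 41, 2017.
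16. X. Wu. Efficient algorithms for the optimal-ratio region detection problems in discrete geometry with applications. *Int. J. Comput. Geom. Appl.* Preliminary version in *Proc. ISAAC*, LNCS 4288:289–299, 2006.
17. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43:441–466, 1991.
18. A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834, 2026.
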